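# On the Price of Regularization for Convex Composite Minimization with Noise-Corrupted Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Pan (2022) argued that a larger regularization parameter $\lambda$ makes accelerated proximal methods more robust to gradient noise. We study how far this can hold for any first-order method. We consider $L$-smooth convex losses with $\mu$-quadratic growth, $L\ge2\mu$, whose regularization path stays in a Euclidean ball of radius $R$. A method makes $k$ gradient queries with bias $\delta$ and variance $\sigma^2$. Put $s=\delta+\sigma/\sqrt k$ and $E=LR^2/k^2+sR$, and assume $E\le\mu R^2$ and $\lambda\le\mu R/2$. For the normalized lasso and OSCAR penalties in high dimension, the minimax error has order
$$s^2/\mu+\min\{\lambda\sqrt{E/\mu},\,E\},$$
up to a term exponentially small in $k\sqrt{\mu/L}$. It therefore *grows* with $\lambda$. We also show the following: 1) when noise dominates, adding a ridge term makes the error rise and then fall, with an explicit peak; 2) for least squares with bounded queries and $sk\ge LR$, the worst-case error over Lipschitz regularizers is only of order $(s^2+\lambda s)/\mu$; 3) for general losses and pure bias, this smaller error is attainable, but it can require exponentially many queries.

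**Keywords:** Convex Composite Minimization, Accelerated Proximal Methods, Noisy Gradients, Regularization, Minimax Lower Bounds

## 1. Introduction

Many learning problems take the form
$$\min_{x\in\mathbb R^n}P_\lambda(x)\overset{\rm def}{=}f(x)+\lambda g(x),\tag{1}$$
where $f$ is a smooth convex loss and $g$ is a known convex regularizer. Accelerated proximal methods (APM) are the standard solvers, and they are known to be sensitive to errors in the gradient of $f$.

Zhou and Pan (2022, Proposition 3) proposed that regularization reduces this sensitivity. Problem (1) shares its solution with the problem of minimizing $f$ over a sublevel set of $g$. That set shrinks as $\lambda$ grows, and their noise bound for constrained problems is proportional to its radius. Their experiments on underdetermined least squares with the OSCAR penalty support the proposal.

This argument compares upper bounds, and the actual error can behave differently. Take $f(x)=x_1^2/2$ and $g=\|\cdot\|_1$ on $\mathbb R^2$, start at the origin, and add $-\delta e_2$ to every gradient. With steps $a_i$ and partial sums $A_i$, the error of their Algorithm 1 for $\lambda\le\delta$ is $\lambda(\delta-\lambda)\sum_{i\le k}a_iA_i/A_k$. It increases on $[0,\delta/2]$. The example leaves open whether a better method could avoid the increase.

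We answer this question for losses with quadratic growth, a class that includes least squares with any design matrix. Write
$$s\overset{\rm def}{=}\delta+\frac{\sigma}{\sqrt k},\qquad E\overset{\rm def}{=}\frac{LR^2}{k^2}+sR.\tag{2}$$
The quantity $E$ is the usual guarantee for a tuned APM. Under the standing assumptions (4) below, our contributions are as follows.

- We determine the minimax error for every normalized OSCAR penalty, including the lasso, in sufficiently high dimension. Up to an exponentially small term it is of order
$$\frac{s^2}{\mu}+\min\Big\{\lambda\sqrt{E/\mu},\ E\Big\}.\tag{3}$$
The lower bound allows randomized methods, arbitrary queries and unlimited computation with $g$. Below $\lambda=\sqrt{\mu E}$, the price of regularization decays as $1/k$ with exact gradients and only as $k^{-1/4}$ with zero-mean noise.

- We show how much the guarantee $E$ can be improved. Rate (3) is attained by solving a more strongly regularized problem and then refitting the loss. A single output serves all $\lambda\le\sqrt{\mu E}$.

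- We locate where stronger regularization does help. Add $\|x\|^2/(2R)$ to the penalty and suppose $LR\le sk^2$. The minimax error then rises until $\lambda\asymp(\mu s^2R)^{1/3}$ and falls afterwards.

- We separate least squares from general losses. With bounded queries and $sk\ge LR$, the price of regularization for least squares is at most of order $\lambda s/\mu$, and this is tight for the planar lasso. For general losses with pure bias, the same price is attainable by exhaustive search, whereas (3) persists for a number of queries exponential in the dimension.

### 1.1 Related Work

For zero-mean noise, the optimal rates for convex and strongly convex composite problems are due to Lan (2012) and Ghadimi and Lan (2013). Biased oracles were studied by d'Aspremont (2008) and Devolder et al. (2014). These bounds depend on the regularizer only through a radius or a strong convexity modulus. Doikov (2022) and Diakonikolas and Guzmán (2021) prove lower bounds that track the regularization parameter, for exact gradients and without a growth condition on the loss.

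Gao et al. (2024) and Condat and Richtárik (2026) study how a composite term affects the noise sensitivity of the stochastic proximal gradient method. In statistics, Kaufman and Rosset (2014) show that more regularization can increase the degrees of freedom. To our knowledge, the minimax dependence on $\lambda$ in (3) has not been determined before.

The limit $\lambda\to0$ is simple bilevel optimization. Our first stage uses the penalty argument known in that area under error bounds (Chen et al., 2024); see Cao et al. (2023) for stochastic methods. Ouyang and Xu (2021) and Zhang et al. (2024) give noiseless lower bounds for affinely constrained and bilevel problems. Refitting is familiar from sparse regression (Figueiredo et al., 2007), and restarting under growth is classical (Juditsky and Nesterov, 2014; Necoara et al., 2019).

Our hard losses combine the max-function of Nemirovsky and Yudin (1983), local smoothing (Guzmán and Nemirovski, 2015), and random hidden directions (Woodworth and Srebro, 2016). The information arguments follow Agarwal et al. (2012) and Singer and Vondrák (2015). The new step is to encode a hard problem in the *set of minimizers* of a loss that is itself easy to minimize.

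Section 2 defines the model. Sections 3 and 4 present and analyze the method, and Section 5 proves the lower bounds. Section 6 treats least squares and exhaustive search, and Section 7 concludes.

## 2. Notation and Preliminaries

The norm $\|\cdot\|$ is Euclidean, and $\mathcal B_R$ is the closed ball of radius $R$ about the origin. The letters $c,C$ denote positive absolute constants, which are suppressed in $\lesssim$, $\gtrsim$ and $\asymp$. A fraction with zero denominator is read as $+\infty$.

**Definition 1 (Quadratic Growth)** *A function $P$ has $\alpha$-growth on $\mathcal X$ if it attains its minimum there and*
$$P(x)-\min_{\mathcal X}P\ge\tfrac\alpha2\operatorname{dist}(x,\operatorname{argmin}_{\mathcal X}P)^2,\qquad\forall x\in\mathcal X.$$

**Definition 2 (Noisy Oracle)** *At the $i$-th query $x_i$, the oracle returns $\widetilde\nabla f(x_i)=\nabla f(x_i)+\eta_i$. Conditionally on the past and on $x_i$, the mean $b_i$ of $\eta_i$ satisfies $\|b_i\|\le\delta$, and $\mathbb E\|\eta_i-b_i\|^2\le\sigma^2$.*

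The regularizer is $g=g_0+\frac\nu2\|\cdot\|^2$, where $g_0$ is convex and 1-Lipschitz.

**Definition 3 (Minimax Error)** *Let $\mathcal F$ consist of the convex $L$-smooth functions $f$ with $\mu$-growth on $\mathbb R^n$ such that $P_\lambda$ has a minimizer in $\mathcal B_R$ for every $\lambda\ge0$. Write $P_\lambda^\star=\min P_\lambda$. Then*
$$\mathcal E(\lambda)\overset{\rm def}{=}\inf_{\text{methods}}\ \sup_{f\in\mathcal F,\ \text{oracles}}\ \mathbb E\,P_\lambda(\widehat x)-P_\lambda^\star .$$
*A method may be randomized. It knows $g$ and all parameters, and it outputs $\widehat x$ after $k$ queries.*

The class $\mathcal F$ does not depend on $\lambda$, and a method is free to exploit any shrinkage of the solution. Throughout we assume
$$L\ge2\mu,\qquad E\le\mu R^2,\qquad0\le\lambda\le\mu R/2,\qquad0\le\nu\le1/R.\tag{4}$$
In particular, $s\le\mu R$ and $k^2\ge L/\mu$, so $k\ge2$.

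We normalize $\min f=0$ and write $\mathcal S=\operatorname{argmin}f$ and $g^\star=\min_{\mathcal S}g$. The last minimum is attained in $\mathcal B_R$, at any limit point of the minimizers of $P_\lambda$ in that ball as $\lambda\downarrow0$.

**Definition 4 (Normalized OSCAR)** *Let $\omega_i=\lambda_1+\lambda_2(n-i)$ with $\lambda_1,\lambda_2\ge0$ and $\omega_1>0$. Let $|x|_{(1)}\ge\dots\ge|x|_{(n)}$ be the sorted magnitudes of $x$. The normalized OSCAR penalty is $g_0(x)=\sum_i\omega_i|x|_{(i)}/(\omega_1\sqrt n)$.*

This is a multiple of the norm of Bondell and Reich (2008), and $\lambda_2=0$ gives the lasso. The mean weight is at least $\omega_1/2$, so Chebyshev's sum inequality gives
$$\frac{\|x\|_1}{2\sqrt n}\le g_0(x)\le\frac{\|x\|_1}{\sqrt n}\le\|x\|.\tag{5}$$

## 3. Inexact APM with Over-Regularization and Refitting

Our building block is the Euclidean form of Algorithm 1 of Zhou and Pan (2022), with exact proximal steps; see also Tseng (2008). It minimizes $f+h$ over a ball $\mathcal X$, which is $\mathcal B_{2R}$ unless stated otherwise. For a budget $K$, put $s_K=\delta+\sigma/\sqrt K$.

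**Algorithm 1** APM$(h,x_0,\rho,K)$

1. Set $\zeta=\min\{1/(4L),\ \rho/(s_KK^2)\}$, $A_0=0$ and $y_0=v_0=x_0$.
2. For $i=1,\dots,K$, set $a_i=\zeta i$, $A_i=A_{i-1}+a_i$, and
$$\begin{aligned}x_i&=(A_{i-1}y_{i-1}+a_iv_{i-1})/A_i,\\ v_i&=\operatorname*{argmin}_{v\in\mathcal X}\Big\{\langle\widetilde\nabla f(x_i),v\rangle+h(v)+\tfrac1{2a_i}\|v-v_{i-1}\|^2\Big\},\\ y_i&=(A_{i-1}y_{i-1}+a_iv_i)/A_i.\end{aligned}$$
3. Output $y_K$.

**Algorithm 2** Restart$(h,x_0,\rho,\alpha,K)$

1. Set $\rho_j=2^{-j}\rho$ and $K_j=\lceil17\sqrt{L/\alpha}+(144\sigma/(\alpha\rho_j))^2\rceil$.
2. Let $J\ge0$ be the first index with $144\delta>\alpha\rho_J$ or $K_0+\dots+K_J>K/2$. If $\alpha=0$, set $J=0$.
3. Starting from $x=x_0$, set $x\leftarrow{\rm APM}(h,x,\rho_j,K_j)$ for $j=0,\dots,J-1$.
4. Output ${\rm APM}(h,x,\rho_J,\lceil K/2\rceil)$.

When $\lambda$ is small, noise overwhelms the pull of $\lambda g$ along $\mathcal S$. The next algorithm raises the parameter to $\mu D$ and then removes the resulting excess loss. The absolute constant $C_1$ is fixed in Section 4.

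**Algorithm 3** Over-Regularize and Refit$(\lambda,D)$

1. If $\lambda>\mu D$, output ${\rm Restart}(\lambda g,0,R,\lambda\nu,k)$ and stop.
2. Compute $y={\rm Restart}(\mu Dg,0,R,\mu D\nu,\lfloor k/2\rfloor)$.
3. Output $\widehat x={\rm Restart}(0,y,C_1D,\mu/16,\lfloor k/2\rfloor)$.

## 4. Convergence Analysis

### 4.1 APM under Quadratic Growth

We need the usual accuracy bounds together with control of the distance traveled. In both lemmas, $h$ is convex and $P=f+h$. Both $h$ and $x_0\in\mathcal X$ may depend on earlier queries. We assume $\mathbb E\operatorname{dist}(x_0,\operatorname{argmin}_{\mathcal X}P)^2\le\rho^2$.

**Lemma 1** *Algorithm 1 satisfies $\mathbb E\|y_K-x_0\|\le4\rho$ and*
$$\mathbb E[P(y_K)-\min_{\mathcal X}P]\le9\max\{4L\rho^2/K^2,\ s_K\rho\}.$$

**Lemma 2** *Let $P$ have $\alpha$-growth on $\mathcal X$, with $0\le\alpha\le L$. Algorithm 2 makes at most $K$ queries, and its output satisfies $\mathbb E\|\widehat x-x_0\|\le8\rho$ and*
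$$\mathbb E[P(\widehat x)-\min_{\mathcal X}P]\lesssim\frac{L\bar\rho^2}{K^2}+s_K\bar\rho,\qquad\bar\rho=\min\Big\{\rho,\ \frac{s_K}\alpha+\rho e^{-cK\sqrt{\alpha/L}}\Big\}.$$

The proofs are given in Appendix A.

### 4.2 Generic Convergence Result

For $x\in\mathcal X=\mathcal B_{2R}$, put $d(x)=\operatorname{dist}(x,\mathcal S\cap\mathcal X)$. Then
$$f(x)\ge\tfrac{\mu}{32}d(x)^2.\tag{6}$$
To see this, let $p$ be the projection of $x$ onto $\mathcal S$, let $t=\|x-p\|$, and fix $x^\circ\in\mathcal S\cap\mathcal B_R$. The point $p'=(Rp+tx^\circ)/(R+t)$ lies in $\mathcal S\cap\mathcal X$. Since $\|p-x^\circ\|\le\|x-x^\circ\|\le3R$, we have $\|p-p'\|\le3t$. Hence $d(x)\le4t$.

**Theorem 1** *Let $0<D\le R$. Suppose a random $y\in\mathcal X$ satisfies $\mathbb EP_{\mu D}(y)-P^\star_{\mu D}\le C_0\mu D^2$ for an absolute constant $C_0$. Then Step 3 of Algorithm 3, with $C_1=8\sqrt{C_0+144}$, gives*
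$$\mathbb Ef(\widehat x)\lesssim\frac{s^2}\mu+\mu D^2e^{-ck\sqrt{\mu/L}},\qquad\mathbb Eg(\widehat x)-g^\star\lesssim D.\tag{7}$$
*Moreover, simultaneously for all $\lambda\le\mu D$,*
$$\mathbb EP_\lambda(\widehat x)-P_\lambda^\star\lesssim\frac{s^2}\mu+\lambda D+\mu D^2e^{-ck\sqrt{\mu/L}}.\tag{8}$$

**Proof** The function $g$ is 3-Lipschitz on $\mathcal X$. By (6), for every $\tau\ge0$ and $x\in\mathcal X$,
$$P_\tau(x)-\tau g^\star\ge\frac\mu{32}d(x)^2-3\tau d(x)\ge\frac\mu{64}d(x)^2-\frac{144\tau^2}\mu.\tag{9}$$
Also $P_\tau^\star\le\tau g^\star$. Taking $\tau=\mu D$ gives $\mathbb Ed(y)^2\le C_1^2D^2$. Since $f\ge0$, the hypothesis also gives $\mathbb Eg(y)\le g^\star+C_0D$.

Apply Lemma 2 with $h=0$ and $\alpha=\mu/16$. As $L/k^2\le\mu$, its error bound is $\lesssim\mu\bar\rho^2+s^2/\mu$. This gives the first part of (7). The second part follows from $\mathbb E\|\widehat x-y\|\le8C_1D$.

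Finally, (9) gives $P_\lambda^\star\ge\lambda g^\star-144\lambda D$ for $\lambda\le\mu D$. Together with (7), this proves (8). ■

### 4.3 Specific Convergence Results

**Theorem 2** *Assume (4). In every dimension, Algorithm 3 with $D=\sqrt{E/\mu}$ shows that*
$$\mathcal E(\lambda)\lesssim\frac{s^2}\mu+\min\Big\{\lambda\sqrt{E/\mu},\,E\Big\}+Ee^{-ck\sqrt{\mu/L}}.\tag{10}$$
*If $LR\le sk^2$, then the choice $D=D_\nu\overset{\rm def}{=}\min\{\sqrt{sR/\mu},\,(s^2/(\mu^2\nu))^{1/3}\}$ gives*
$$\mathcal E(\lambda)\lesssim\frac{s^2}\mu+\min\Big\{\lambda D_\nu,\ sR,\ \frac{s^2}{\lambda\nu}\Big\}.\tag{11}$$

**Proof** For $\tau\le\mu R$, the function $P_\tau$ has $\tau\nu$-growth and $\tau\nu\le L$. By Lemma 2, it is minimized to accuracy $O(E)$ with $\lfloor k/2\rfloor$ or $k$ queries. Take $D=\sqrt{E/\mu}$. If $\lambda>\mu D$, then $E\le\lambda D$ and (10) follows. Otherwise apply Theorem 1.

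Now let $LR\le sk^2$. Then $k\sqrt{\alpha/L}\ge\sqrt{\alpha R/s}$, so $Re^{-ck\sqrt{\alpha/L}}\lesssim s/\alpha$. Also $L\bar\rho^2/k^2\le s\bar\rho$ for $\bar\rho\le R$. Lemma 2 therefore minimizes $P_\tau$ to accuracy $O(U(\tau))$, where
$$U(\tau)=\min\{sR,\ s^2/(\tau\nu)\}.$$
This function is nonincreasing, and $U(\mu D_\nu)=\mu D_\nu^2$.

If $\lambda>\mu D_\nu$, the minimum in (11) equals $U(\lambda)$, and we are done. Otherwise it equals $\lambda D_\nu$, and Theorem 1 applies. The last term of (8) is then at most $\mu R^2e^{-c\sqrt{\mu R/s}}\lesssim s^2/\mu$. ■

## 5. Lower Bounds for Convex Composite Minimization

In this section $g_0$ is any normalized OSCAR penalty. Each hard loss has a dense minimizer that is known in advance. It also has a much sparser minimizer, which the regularizer prefers but which is hard to locate.

### 5.1 Hard Losses

Fix positive integers $N,m$ and positive numbers $D,r,\ell$ such that
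$$\begin{gathered}2\mu\le\ell\le L,\qquad r\sqrt N+4D\le R,\qquad\epsilon\overset{\rm def}{=}\frac{4\mu D^2}{\ell r^2}\le\frac1{8N},\\ n\ge m\max\{2N,\ (256RrN/D^2)^2\}.\end{gathered}\tag{12}$$
Split the first $Nm$ coordinates into $N$ blocks of length $m$, and let $x^{(i)}$ be the part of $x$ in block $i$. Let $e$ be the unit vector that vanishes on these blocks and has equal positive entries elsewhere. Let $u_i$ be supported on block $i$, with entries $\pm1/\sqrt m$. Define
$$\begin{aligned}\mathcal K&=\Big\{te+\textstyle\sum_iz_i:\ 0\le t\le2D,\ z_i\text{ supported on block }i,\ \|z_i\|\le r\Big\},\\ \phi_i(w)&=D\Big(1-\frac{i-1}{2N}-\frac{\langle u_i,w\rangle}r\Big)-\langle e,w\rangle,\qquad M_j=\max\{0,\phi_1,\dots,\phi_j\},\end{aligned}$$
and
$$f_j(x)=\min_{w\in\mathcal K}\Big\{\mu M_j(w)^2+\frac\ell2\|w-x\|^2\Big\}.\tag{13}$$
The hard loss is $f=f_N$. Each $f_j$ is a Moreau envelope. It is therefore convex and $\ell$-smooth, with $\nabla f_j(x)=\ell(x-w_j(x))$, where $w_j(x)$ is the minimizer in (13).

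Let $\chi_i(x)=|\langle u_i,x\rangle|/\|x^{(i)}\|$, with $\chi_i(x)=0$ if $x^{(i)}=0$. We draw all signs independently and uniformly. For $x$ independent of $u_i$, Hoeffding's inequality gives
$$\Pr[\chi_i(x)>t]\le2e^{-mt^2/2}.\tag{14}$$

**Lemma 3** *Under (4) and (12), the following hold for every choice of signs.*

*(a) $f_N\in\mathcal F$.*

*(b) If $\chi_i(x)\le\epsilon$ for all $i\ge j$, then $\nabla f_N(x)=\nabla f_j(x)$.*

*(c) If $\chi_N(x)\le1/8$, then*
$$P_\lambda(x)-P_\lambda^\star\ge\tfrac1{256}\min\{\mu D^2,\lambda D\}-\tfrac12\lambda\nu Nr^2.$$

**Proof** We first locate $w=w_j(x)$. Optimality says that $w$ is the projection of $x-\xi/\ell$ onto $\mathcal K$ for some
$$\xi\in2\mu M_j(w)\operatorname{conv}\{0,\nabla\phi_1,\dots,\nabla\phi_j\}.$$
On $\mathcal K$ we have $M_j(w)\le2D-\langle e,w\rangle\le2D$. Each block of $\xi/\ell$ thus has norm at most $4\mu D^2/(\ell r)=\epsilon r$. The projection acts on each block as the projection $\Pi_r$ onto a ball of radius $r$. Hence
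$$\|w^{(i)}-\Pi_rx^{(i)}\|\le\epsilon r,\qquad|\langle u_i,w\rangle|\le(\chi_i(x)+\epsilon)r.\tag{15}$$

(a) The zero set of $f_N$ is $\mathcal S=\{w\in\mathcal K:M_N(w)=0\}$, which contains $z=r\sum_iu_i$. For $w=w_N(x)$, the point $w+M_N(w)e$ belongs to $\mathcal S$. Since $\ell\ge2\mu$,
$$f_N(x)\ge\frac\mu2\big(M_N(w)+\|w-x\|\big)^2\ge\frac\mu2\operatorname{dist}(x,\mathcal S)^2.\tag{16}$$
In particular, $P_\tau$ is coercive for every $\tau\ge0$. As $g\ge g(0)=0$, each minimizer $x$ of $P_\tau$ satisfies $f_N(x)\le f_N(0)\le\mu D^2$. By (16), its norm is at most $r\sqrt N+2D+\sqrt2D\le R$.

(b) Let $w=w_j(x)$ and $i>j$. By (15),
$$\phi_j(w)-\phi_i(w)\ge D\Big(\frac1{2N}-4\epsilon\Big)\ge0.$$
So $M_N(w)=M_j(w)$. Since $M_N\ge M_j$ everywhere, it follows that $w_N(x)=w$.

(c) Put $t=\langle e,x\rangle$ and $w=w_N(x)$. By (15), $M_N(w)\ge D/4-\langle e,w\rangle$. The first inequality of (16) then gives $f_N(x)\ge\frac\mu2(D/4-t)_+^2$. By (5) and $n\ge2Nm$, we have $g(x)\ge|t|/3$. Considering $t\le D/8$ and $t>D/8$ separately yields
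$$P_\lambda(x)\ge\tfrac1{128}\min\{\mu D^2,\lambda D\}.$$
On the other hand, $P_\lambda^\star\le\lambda g(z)\le\lambda rN\sqrt{m/n}+\frac12\lambda\nu Nr^2$. By (12), the first term is at most $\lambda D^2/(256R)\le\frac1{256}\min\{\mu D^2,\lambda D\}$. ■

### 5.2 Lower Bound for Noisy Gradients

The term $s^2/\mu$ comes from a standard two-point argument, given in Appendix B.

**Lemma 4** *For every $n\ge2$, $\mathcal E(\lambda)\gtrsim s^2/\mu$. The bound holds already for least-squares losses.*

**Theorem 3** *Assume (4), $s>0$ and $n\ge C(\mu R/s)^4\log k$. Then*
$$\mathcal E(\lambda)\gtrsim\frac{s^2}\mu+\min\Big\{\lambda D_\nu,\ sR,\ \frac{s^2}{\lambda\nu}\Big\}.$$
*The noise can be taken deterministic if $\delta\ge s/2$, and i.i.d. centered Gaussian otherwise.*

**Proof** Fix $r\in[s/(2\mu),R/2]$. Choose
$$N=1,\qquad\ell=2\mu,\qquad D^2=\frac{sr}{256\mu},\qquad m=\lceil2\epsilon^{-2}\ln(4k+4)\rceil.$$
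Then $D\le r/11$, and $\epsilon=s/(128\mu r)$ lies in $[s/(64\mu R),1/64]$. Also $256Rr/D^2=2^{16}\mu R/s$. So (12) holds.

**Bounding the signal.** Let $\bar f$ be defined by (13) with $u_1$ replaced by zero. The block of its proximal point is $\Pi_rx^{(1)}$. By (15),
$$\nabla f(x)-\nabla\bar f(x)=b+\beta e,\qquad\|b\|\le\ell\epsilon r=s/64,\tag{17}$$
where $b$ is supported on the block.

To bound $\beta$, put $t=\langle e,x\rangle$, $w=w_1(x)$ and $a=D(1-\langle u_1,w\rangle/r)$. The coordinate $\langle e,w\rangle$ minimizes $(a-t')_+^2+(t'-t)^2$ over $t'\in[0,2D]$. It therefore equals $t+\frac12(a-t)_+$, clipped to $[0,2D]$. The same formula with $a=D$ holds for $\bar f$. Consequently,
$$|\beta|\le\mu D\,|\langle u_1,w\rangle|/r\le\mu D\min\{1,\ \chi_1(x)+\epsilon\}.\tag{18}$$
We now construct an oracle under which $\chi_1(\widehat x)\le1/8$ with probability at least $1/2$.

**The case $\delta\ge s/2$.** Return $\nabla\bar f(x)$ if $\chi_1(x)\le\epsilon$, and return $\nabla f(x)$ otherwise. By (17) and (18), the error is at most $s/64+2\epsilon\mu D\le s/32$, so this oracle is admissible.

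Run the method with the answers $\nabla\bar f$. Its $k$ queries and its output are then independent of $u_1$. By (14), with probability at least $1/2$ all of them satisfy $\chi_1\le\epsilon$. On this event the run agrees with the true run.

**The case $\delta<s/2$.** Here $ks^2\le4\sigma^2$. Add centered Gaussian noise with variance $\sigma^2/(2m)$ in each block coordinate and variance $\sigma^2/2$ along $e$, all independent.

Let $\mathbb P$ be the joint law of $u_1$ and the run. Let $\mathbb Q$ be that law when $\nabla f$ is replaced by $\nabla\bar f$. Since $m\ge1/(8\epsilon)$, we have $\beta^2\le\mu^2D^2\le m(s/64)^2$. One query contributes $(m\|b\|^2+\beta^2)/\sigma^2$ to the relative entropy, so the chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{2km(s/64)^2}{\sigma^2}\le\frac m{512}.$$
Let $A=\{\chi_1(\widehat x)>1/8\}$. Under $\mathbb Q$ the output is independent of $u_1$, so $\mathbb Q(A)\le2e^{-m/128}$. Data processing for the indicator of $A$ gives
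$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(A))}\le\frac{m/512+\ln2}{m/128-\ln2}\le\frac12,$$
because $m\ge8192$.

**Choosing the radius.** The error is always nonnegative. In both cases, Lemma 3(c) therefore yields
$$2\mathcal E(\lambda)\ge c_0\min\{sr,\ \lambda\sqrt{sr/\mu}\}-\tfrac12\lambda\nu r^2,\qquad c_0=2^{-16}.\tag{19}$$
Set
$$r_0=\min\Big\{R,\ \frac s{\lambda\nu},\ \Big(\frac s{\mu\nu^2}\Big)^{1/3}\Big\},\qquad T=\min\{sr_0,\ \lambda\sqrt{sr_0/\mu}\}.$$
Then $\lambda\nu r_0^2\le T$. If $c_0r_0\ge s/(2\mu)$, taking $r=c_0r_0$ in (19) gives $\mathcal E(\lambda)\ge c_0^2T/4$. Otherwise $T\lesssim s^2/\mu$. In either case, Lemma 4 gives $\mathcal E(\lambda)\gtrsim s^2/\mu+T$.

It remains to identify $T$ with the minimum in the statement. This is immediate if $\lambda\nu=0$. Otherwise put $X=s^2/(\lambda\nu)$ and $Y=\lambda(s^2/(\mu^2\nu))^{1/3}$. Expanding the definition gives
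$$T=\min\{sR,\ \lambda\sqrt{sR/\mu},\ X,\ Y,\ X^{1/2}Y^{1/2},\ X^{1/4}Y^{3/4}\}.$$
The last two entries are at least $\min\{X,Y\}$ and can be dropped. ■

### 5.3 Lower Bound for Exact Gradients

**Theorem 4** *Assume (4), $\nu=0$ and $n\ge Ck^7\log k$. Even with exact gradients,*
$$\mathcal E(\lambda)\gtrsim\min\Big\{\frac{\lambda R}k\sqrt{\frac L\mu},\ \frac{LR^2}{k^2}\Big\}.$$

**Proof** Choose
$$N=k+1,\quad\ell=L,\quad r=\frac R{2\sqrt N},\quad D^2=\frac{LR^2}{128\mu N^2},\quad m=\lceil128N^2\ln(4N^2)\rceil.$$
Then $\epsilon=1/(8N)$, $D\le R/8$ and $R^2/D^2\le64N^2$. So (12) holds.

Consider the run in which the $j$-th query is answered by $\nabla f_j$, and call the output $x_N$. Each $x_j$ depends only on $u_1,\dots,u_{j-1}$ and the random seed. By (14) and a union bound, with probability at least $1/2$ we have $\chi_i(x_j)\le\epsilon$ for all $j\le i\le N$.

On this event, Lemma 3(b) shows that the run agrees with the true run. Lemma 3(c) then gives $\mathcal E(\lambda)\ge\frac1{512}\min\{\mu D^2,\lambda D\}$. ■

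### 5.4 Minimax Rates

**Corollary 1** *Assume (4), and let $g_0$ be a normalized OSCAR penalty.*

*(a) Let $\nu=0$ and $n\ge C(k^7+(\mu R/s)^4)\log k$, omitting the second summand if $s=0$. Then $\mathcal E(\lambda)$ has order (3), up to the additive term $Ee^{-ck\sqrt{\mu/L}}$ in the upper bound.*

*(b) Let $LR\le sk^2$ and $n\ge C(\mu R/s)^4\log k$. Then*
$$\mathcal E(\lambda)\asymp\frac{s^2}\mu+\min\Big\{\lambda D_\nu,\ sR,\ \frac{s^2}{\lambda\nu}\Big\}.$$

**Proof** Combine Theorems 2, 3 and 4. For (a), use that $t\mapsto\min\{\lambda\sqrt{t/\mu},t\}$ is subadditive. ■

The same bounds give the accuracy with which one can select a minimizer of $f$ of least penalty.

**Corollary 2** *In the setting of Corollary 1(a), consider the guarantees $\mathbb Ef(\widehat x)\le\mu\varepsilon^2$ and $\mathbb Eg(\widehat x)\le g^\star+\varepsilon$. The least $\varepsilon$ for which a method achieves both on all of $\mathcal F$ has order $\sqrt{E/\mu}$.*

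**Proof** The upper bound is (7) with $D=\sqrt{E/\mu}$, since $s^2/\mu\le E$. For the lower bound, we may assume $\varepsilon\le R/2$ and take $\lambda=\mu\varepsilon$. By (9), such a method has error at most $146\mu\varepsilon^2$ for $P_\lambda$. Corollary 1(a) then forces $\varepsilon\gtrsim\sqrt{E/\mu}$. ■

For $\delta=0$, this corresponds to $k\asymp\sqrt{L/\mu}\,R/\varepsilon+\sigma^2R^2/(\mu^2\varepsilon^4)$ queries.

#### 5.4.1 Comparisons with Existing Works

Table 1 compares the bounds when noise dominates.

**Table 1:** Error under (4) and $LR\le sk^2$, omitting the common term $s^2/\mu$. Rows 2 and 3 require the dimension of Corollary 1(b).

| Setting | Error | Status |
|---|---|---|
| Zhou and Pan (2022, Corollary 3), $\delta=0$ | $sR$ | upper bound |
| Quadratic growth, OSCAR | $\min\{\lambda\sqrt{sR/\mu},\ sR\}$ | tight |
| Quadratic growth, OSCAR with $\nu=1/R$ | $\min\{\lambda(s^2R/\mu^2)^{1/3},\ s^2R/\lambda\}$ | tight |
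| Least squares, bounded queries, $sk\ge LR$ | $\lambda s/\mu$ | tight for the planar lasso (Theorem 5) |

Suppose $s\ll\mu R$. For OSCAR, raising $\lambda$ from $0$ to $\sqrt{\mu sR}$ multiplies the minimax error by a factor of order $\mu R/s$. On our class, the bound $sR$ can be improved by more than a constant factor exactly when $\lambda\ll\sqrt{\mu sR}$. With the ridge term, the monotonicity proposed by Zhou and Pan holds, up to constants, beyond the peak at $(\mu s^2R)^{1/3}$ and fails before it.

**Remark 1** In Corollary 1(b), the *relative* error $\mathcal E(\lambda)/\lambda$ is nonincreasing up to constants, so the proposal survives in this normalization. The absolute error also vanishes for $\lambda\ge2\sqrt nLR$, far outside (4), because the origin is then optimal for every $f\in\mathcal F$.

## 6. Extension to Least Squares and to Exhaustive Search

In this section $\nu=0$, and $g$ is any convex 1-Lipschitz function.

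### 6.1 Least Squares

Consider the least-squares losses in $\mathcal F$. Their Hessians $H$ have all nonzero eigenvalues in $[\mu,L]$. We restrict queries to $\mathcal B_{3R}$, since otherwise products with $H$ could be made noiseless by scaling. Let $\mathcal E_{\rm LS}(\lambda)$ be the resulting minimax error.

**Theorem 5** *Assume (4), $k\ge12$ and $sk\ge LR$. In every dimension,*
$$\mathcal E_{\rm LS}(\lambda)\lesssim(s^2+\lambda s)/\mu.$$
*The reverse inequality holds for $n=2$ and $g=\|\cdot\|_1/\sqrt2$.*

The proof is in Appendix C. The method uses a dual vector of length $O((\lambda+s)/\mu)$. It rescales the dual domain to radius $R$ before querying, which reduces the effective noise by the same factor.

### 6.2 Exhaustive Search

**Theorem 6** *Let $\sigma=0<\delta$ and $k\ge(1+6LR/\delta)^n$. Then, on all of $\mathcal F$,*
$$\mathcal E(\lambda)\le(64\delta^2+16\lambda\delta)/\mu.$$

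**Proof** Query a $(\delta/L)$-net of $\mathcal B_{3R}$. Choose any $\widehat f\in\mathcal F$ consistent with the answers, normalized so that $\min\widehat f=0$. Then $\|\nabla f-\nabla\widehat f\|\le4\delta$ on $\mathcal B_{3R}$. Output a minimizer $\widehat x\in\mathcal B_R$ of $\widehat f+\lambda g$.

Let $x^\star\in\mathcal B_R$ minimize $P_\lambda$, and let $p\in\mathcal B_{3R}$ be its projection onto $\mathcal S$. From
$$\tfrac\mu2\|x^\star-p\|^2\le f(x^\star)\le\lambda\|x^\star-p\|$$
we get $\|x^\star-p\|\le2\lambda/\mu$. Convexity and growth give $\widehat f(p)\le2\|\nabla\widehat f(p)\|^2/\mu\le32\delta^2/\mu$. Integrating $\nabla\widehat f-\nabla f$ from $p$ to $x^\star$ yields
$$\widehat f(x^\star)\le f(x^\star)+B,\qquad B=(32\delta^2+8\lambda\delta)/\mu.$$
By symmetry, $f(\widehat x)\le\widehat f(\widehat x)+B$. Optimality of $\widehat x$ now gives $P_\lambda(\widehat x)\le P_\lambda^\star+2B$. ■

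**Remark 2** Take OSCAR with $\sigma=0$, $\delta\le\mu R/4$ and $\lambda=\sqrt{\mu\delta R}$. Exhaustive search achieves error $O(\delta R\sqrt{\delta/(\mu R)})$. By Theorem 3, every method has error $\Omega(\delta R)$ as long as $\log k\le cn(\delta/(\mu R))^4$. There is no such gap at $\lambda=0$, where (10) reaches the optimal level $\delta^2/\mu$ at a linear rate.

## 7. Conclusion

For losses with quadratic growth, in high dimension and under (4), the minimax error of lasso and OSCAR problems grows with the regularization parameter and then levels off. When noise dominates, a ridge term produces a decreasing branch beyond an explicit threshold. Least squares is more robust than the general class.

Our results are Euclidean and use exact proximal steps. The Gaussian noise in Theorem 3 is not isotropic, and we have not optimized the dimension requirements.

## Appendix A. Omitted Proofs for Section 4

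### A.1 Proof of Lemma 1

Let $u$ be the projection of $x_0$ onto $\operatorname{argmin}_{\mathcal X}P$. Smoothness, convexity and $La_i^2/A_i\le1/2$ give
$$A_iP(y_i)\le A_{i-1}P(y_{i-1})+a_i\big[f(x_i)+\langle\nabla f(x_i),v_i-x_i\rangle+h(v_i)\big]+\tfrac14\|v_i-v_{i-1}\|^2.$$
Optimality of $v_i$ gives
$$a_i\big[\langle\widetilde\nabla f(x_i),v_i-u\rangle+h(v_i)-h(u)\big]\le\tfrac12\|v_{i-1}-u\|^2-\tfrac12\|v_i-u\|^2-\tfrac12\|v_i-v_{i-1}\|^2.$$
Define $\Phi_i=\mathbb E[A_i(P(y_i)-P(u))+\frac12\|v_i-u\|^2]$. Add the two inequalities and use convexity of $f$ together with
$$a_i\langle\eta_i,v_{i-1}-v_i\rangle\le a_i^2\|\eta_i\|^2+\tfrac14\|v_i-v_{i-1}\|^2.$$
This yields
$$\Phi_i\le\Phi_{i-1}+a_i\delta\sqrt{2\Phi_{i-1}}+a_i^2(\delta^2+\sigma^2).$$
The choice of $\zeta$ ensures $A_K\delta\le\rho$ and $(\delta^2+\sigma^2)\sum_ia_i^2\le\rho^2$. Hence
$$\Phi_j\le\tfrac32\rho^2+\rho\max_{i<j}\sqrt{2\Phi_i},$$
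and induction gives $\Phi_j\le\frac92\rho^2$.

The accuracy bound follows from $A_K\ge\zeta K^2/2$. Since $y_K$ is a convex combination of the $v_i$, we also have $\mathbb E\|y_K-u\|\le3\rho$. This gives the distance bound. ■

### A.2 Proof of Lemma 2

The case $\alpha=0$ is Lemma 1. Let $\alpha>0$.

Suppose stage $j<J$ starts at mean squared distance at most $\rho_j^2$ from the solution set. We have $K_j^2\ge289L/\alpha$ and $s_{K_j}\le\alpha\rho_j/72$. By Lemma 1, the stage has expected error at most $\alpha\rho_j^2/8$. By growth, it ends at mean squared distance at most $\rho_{j+1}^2$.

The expected total movement is at most $4\sum_j\rho_j\le8\rho$. The number of queries is at most $\lfloor K/2\rfloor+\lceil K/2\rceil=K$.

It remains to show $\rho_J\lesssim\bar\rho$. Always $\rho_J\le\rho$, and the claim is immediate if $144\delta>\alpha\rho_J$. Otherwise,
$$\frac K2<18(J+1)\sqrt{L/\alpha}+\frac43\Big(\frac{144\sigma}{\alpha\rho_J}\Big)^2.$$
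So either $J+1>K\sqrt{\alpha/L}/72$ or $\rho_J\lesssim\sigma/(\alpha\sqrt K)$. Lemma 1 applied to the last run completes the proof. ■

## Appendix B. Omitted Proofs for Section 5

We use the following form of Le Cam's method.

**Lemma 5** *Let $f_\pm\in\mathcal F$, and let $\Delta_\pm(x)$ be the corresponding optimality gaps in (1). Suppose that, at every permitted query, $\nabla f_+-\nabla f_-$ is supported on the first two coordinates and has norm at most $s/4$. Then there are admissible oracles under which every method has expected error at least $\frac14\inf_x(\Delta_+(x)+\Delta_-(x))$ on one of the two losses.*

**Proof** If $\delta\ge s/2$, let both oracles return $\nabla f_+$. Otherwise add independent $\mathcal N(0,\sigma^2/2)$ noise to the first two coordinates. The relative entropy between the two runs is then at most $k(s/4)^2/\sigma^2\le1/4$.

In both cases, Pinsker's inequality shows that the two output laws have total variation distance at most $1/2$. Integrating $\Delta_++\Delta_-$ against their common part proves the claim. ■

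**Proof of Lemma 4** Take $f_\pm(x)=\frac\mu2(x_1-b_\pm)^2$ with $b_+=R$ and $b_-=R-s/(4\mu)$. We have $g_0(x)\ge g_0(x_1e_1)=|x_1|/\sqrt n$. For every $\lambda\ge0$, a minimizer is therefore $t_\pm e_1$, where
$$t_\pm=\frac{(\mu b_\pm-\lambda/\sqrt n)_+}{\mu+\lambda\nu}.$$
Hence $f_\pm\in\mathcal F$ and $\Delta_\pm(x)\ge\frac\mu2(x_1-t_\pm)^2$. Under (4), $t_+-t_-\ge s/(6\mu)$. So $\Delta_++\Delta_-\ge s^2/(144\mu)$, and Lemma 5 applies. ■

## Appendix C. Omitted Proofs for Section 6

### C.1 Upper Bound in Theorem 5

Put $\Lambda=2\lambda+s$ and $\theta=\Lambda/(\mu R)\le2$. On $Z=\mathcal B_R\times\mathcal B_R$, define
$$\mathcal L(x,q)=\langle q,\nabla f(x)\rangle-\tfrac\theta2\langle q,Hq\rangle,\qquad h(x,q)=\tfrac\lambda\theta g(x).$$
Then $\theta\mathcal L(x,q)=f(x)-f(x-\theta q)\le f(x)$. The saddle operator
$$F(x,q)=(Hq,\ \theta Hq-\nabla f(x))$$
is $3L$-Lipschitz. Since $Hq=\nabla f(q)-\nabla f(0)$, three queries give an estimate $\widetilde F$. Its error has conditional mean of norm at most $7\delta$, and conditional second moment at most $49(\delta^2+\sigma^2)\le49ks^2$.

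**Stage 1.** We use stochastic mirror-prox (Juditsky et al., 2011). Set $T=\lfloor k/12\rfloor$, $a=R/(6sk)\le1/(6L)$ and $z_0=0$. Let $\operatorname{prox}$ be the proximal map of $ah$ on $Z$. For $i=1,\dots,T$, compute
$$w_i=\operatorname{prox}(z_{i-1}-a\widetilde F(z_{i-1})),\qquad z_i=\operatorname{prox}(z_{i-1}-a\widetilde F(w_i)).$$
Let $\xi_i'$ and $\xi_i$ be the errors in these two estimates. The two optimality conditions give, for every $z\in Z$,
$$\begin{aligned}a\big[\langle\widetilde F(w_i),w_i-z\rangle+h(w_i)-h(z)\big]\le{}&\tfrac12\|z_{i-1}-z\|^2-\tfrac12\|z_i-z\|^2\\&+a\langle\widetilde F(w_i)-\widetilde F(z_{i-1}),w_i-z_i\rangle\\&-\tfrac12\|w_i-z_i\|^2-\tfrac12\|w_i-z_{i-1}\|^2.\end{aligned}$$
Since $3aL\le1/2$ and $Z$ has diameter at most $3R$, the last two lines sum to at most $aX_i$, where
$$X_i=\min\{a\|\xi_i-\xi_i'\|^2,\ 3R\|\xi_i-\xi_i'\|\}.$$
Let $(\bar x,\bar q)$ be the average of the $w_i$. Take $z=(x^\star,q)$, where $x^\star\in\mathcal B_R$ minimizes $P_\lambda$. Summing and using convexity–concavity, we obtain
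$$\theta\mathcal L(\bar x,q)+\lambda g(\bar x)\le P_\lambda^\star+\theta\Gamma,\qquad\forall q\in\mathcal B_R,\tag{20}$$
where
$$\Gamma=\frac{R^2}{aT}+\frac1T\sum_iX_i+\frac1T\Big|\sum_i\langle\xi_i,w_i\rangle\Big|+\frac{2R}T\Big\|\sum_i\xi_i\Big\|.$$

Suppose an adapted sequence has conditional means of norm at most $b_1$ and second moments at most $b_2^2$. By orthogonality of martingale differences, its average has $L^2$ norm at most $b_1+b_2/\sqrt T$. For each of the sequences $X_i$, $\langle\xi_i,w_i\rangle$ and $R\xi_i$, we can take $b_1\lesssim sR$ and $b_2\lesssim sR\sqrt k$. Hence
$$(\mathbb E\Gamma^2)^{1/2}\lesssim sR.\tag{21}$$

**Stage 2.** Let $x'$ minimize $Q(x)=f(x)+\Lambda\|x-\bar x\|$ on $\mathbb R^n$. Comparison with a point of $\mathcal S\cap\mathcal B_R$ gives $\|x'-\bar x\|\le2R$, so $x'\in\mathcal B_{3R}$.

By optimality, $p=\nabla f(x')$ satisfies $\|p\|\le\Lambda$ and $\langle p,\bar x-x'\rangle=\Lambda\|\bar x-x'\|$. It also lies in the range of $H$. With $H^+$ the pseudoinverse, $q=H^+p/\theta$ therefore belongs to $\mathcal B_R$, and
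$$\theta\mathcal L(\bar x,q)=\tfrac12\langle p,H^+p\rangle+\langle p,\bar x-x'\rangle=Q(x').$$
By (20) and the Lipschitz property of $g$,
$$P_\lambda(x')+(\Lambda-\lambda)\|x'-\bar x\|\le Q(x')+\lambda g(\bar x)\le P_\lambda^\star+\theta\Gamma.\tag{22}$$
Thus $\|x'-\bar x\|\le2\Gamma/(\mu R)$. By (21), this has $L^2$ norm at most $Cs/\mu$.

Run Algorithm 1 on $Q$ over $\mathcal B_{3R}$, starting from $\bar x$, with $\rho=Cs/\mu$ and $\lceil k/2\rceil$ queries. Since $L/k^2\le\mu$, Lemma 1 gives $\mathbb E[Q(\widehat x)-Q(x')]\lesssim s^2/\mu$. Finally, $P_\lambda(\widehat x)\le Q(\widehat x)+\lambda g(\bar x)$. By (21) and (22),
$$\mathbb EP_\lambda(\widehat x)-P_\lambda^\star\lesssim\frac{s^2}\mu+\theta sR\lesssim\frac{s^2+\lambda s}\mu.\qquad■$$

### C.2 Lower Bound in Theorem 5

Lemma 4 supplies the term $s^2/\mu$. For the other term, put $\vartheta=s/(64\mu R)$ and
$$a_+=(1,1-\vartheta),\qquad a_-=(1-\vartheta,1),\qquad\mu'=\mu/\|a_\pm\|^2\in[\mu/2,\mu].$$
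Let $f_\pm(x)=\frac{\mu'}2(\langle a_\pm,x\rangle-R)^2$. On $\mathcal B_{3R}$,
$$\|\nabla f_+-\nabla f_-\|\le\mu\sqrt2\,\vartheta\,(6\sqrt2+1)R\le s/4.$$
Write $\lambda'=\lambda/\sqrt2$ and $b=R-\lambda'/\mu'$. For every $\lambda\ge0$, the two problems have minimizers $\max\{b,0\}e_1$ and $\max\{b,0\}e_2$. So $f_\pm\in\mathcal F$.

Under (4) we have $b\ge R/4$, and completing the square gives
$$\Delta_\pm(x)=\tfrac{\mu'}2(\langle a_\pm,x\rangle-b)^2+\lambda'\big(\|x\|_1-\langle a_\pm,x\rangle\big).$$
Both terms are nonnegative. If $\|x\|_1\ge R/8$, the second terms sum to at least $\lambda'\vartheta\|x\|_1\gtrsim\lambda s/\mu$. Otherwise each first term is at least $\mu R^2/256\gtrsim\lambda s/\mu$. Lemma 5 completes the proof. ■
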